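\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=30mm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rmax}{\mathcal{R}^{\max}_T}
\newcommand{\Rmin}{\mathcal{R}^{\min}_T}
\newcommand{\gap}{\mathrm{gap}_T}
\DeclareMathOperator{\mass}{mass}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\title{\bf Best-Case and Worst-Case Orderings in Online Learning:\\ Optimal Trade-offs with Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

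\begin{document}
\maketitle

\begin{abstract}
Best-case lower bounds, combined with the usual upper bounds, show that Follow The Regularized Leader (FTRL) always finishes within $O(\sqrt T)$ of the best fixed action. Reordering the data therefore changes its cumulative loss by $O(\sqrt T)$. We ask whether any algorithm can do better. Call the largest change that a reordering can cause the \emph{order gap}. In online convex optimization, we prove that the minimax regret of learners with order gap at most $S$ is $\Theta(\sqrt T+T/(1+S))$. Thus the two terms of the classical bound $1/\eta+\eta T$ are separately necessary, and FTRL traces out the optimal trade-off among all algorithms. With $d$ experts, the trade-off has a phase transition. Hedge is optimal for $S\ge\sqrt T$, but below this point it can be improved exponentially: an order gap of $\sqrt T e^{-\lambda}$ costs regret $\Theta(\min\{T,\sqrt{\lambda T}\log d\})$ for $1\le\lambda\lesssim d^{1/3}$. The optimal algorithm multiplies past losses by random complex numbers. Finally, every anytime algorithm with sublinear regret has order gap $\Omega(\sqrt{T\log d})$.
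\end{abstract}

\section{Introduction}

The benchmark of online learning, the loss of the best fixed action, does not depend on the order in which the data arrive. The loss of the learner does. An upper bound on the regret limits the harm done by a bad order, but it leaves open how much a good order can help. \citet{guzman2021best} (GMM) supplied the missing side for Follow The Regularized Leader (FTRL). Extending work of \citet{gofer2016lower} and \citet{blum2018preserving}, they proved \emph{best-case lower bounds} that confine the regret of many FTRL algorithms to an interval of length $O(\sqrt T)$. They also showed that linearized FTRL can have regret $-\Omega(T)$, and asked what makes negative regret possible.

We study the quantity behind these results. The \emph{order gap} of a learner is the largest difference between its cumulative losses on two orderings of the same $T$ loss functions. For any learner with $O(\sqrt T)$ regret, the best-case regret equals minus the order gap, up to $O(\sqrt T)$ (Proposition~\ref{prop:best}). Above the scale $\sqrt T$ the two notions therefore coincide. Unlike the range of the regret, however, the order gap could be far smaller than $\sqrt T$. For Bayesian prediction under the log loss it is zero.

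The order gap also matters for group fairness, which was GMM's main motivation. Suppose that each group is served by its own copy of an algorithm, and that two groups present exactly the same examples. Every fixed action treats these groups equally. The order gap measures how differently the algorithm can treat them through arrival order alone.

FTRL with learning rate $\eta$ has regret $O(1/\eta+\eta T)$ and order gap $O(\eta T)$. Once the gap is below $\sqrt T$, halving it in this way doubles the regret. There is reason to doubt that this price is necessary. A similar product trade-off holds between the regret to the best expert and the regret to the average, for a class of algorithms that includes Hedge, and other algorithms escape it \citep{evendar2008regret,kapralov2011prediction}. We show that for experts the price can indeed be avoided, and we find the correct one. In general online convex optimization (OCO), no algorithm avoids it.

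The closest earlier work is GMM's. Their swapping rules, like those of \citet{vanerven2014follow} and \citet{lewi2020thompson}, compare orderings for one particular algorithm. Exact invariance is known in special cases. The binary predictor of \citet{cover1965behavior} has the same regret on every sequence. For the log loss, \citet{bartlett2013horizon} characterize the one-dimensional exponential families in which sequential normalized maximum likelihood is exchangeable, and \citet{fong2020marginal} characterize the marginal likelihood by a coherence property that implies order invariance. \citet{lee2026order} ask when the final \emph{state} of a gradient learner is independent of the order. We know of no published work that determines a trade-off between the regret and the order gap.

We prove the following.
\begin{enumerate}
\item In OCO, the minimax regret subject to order gap at most $S$ is $\Theta(\sqrt T+T/(1+S))$ for every $S\ge0$ (Section~\ref{sec:oco}). The lower bound holds for randomized learners that know the horizon, and it uses only linear losses. In particular, a bounded order gap forces linear regret.
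\item In decision-theoretic online learning (DTOL) with $d$ experts, the same minimax regret is
\[
\Theta\Big(\min\Big\{T,\ \sqrt{T\log d}+\sqrt{T\log(1+T/S^2)}\,\log d\Big\}\Big)
\]
whenever $\log(1+T/S^2)\le d^{1/3}$ (Section~\ref{sec:dtol}). Here regret $O(\sqrt{T\log T}\log d)$ suffices for an order gap of $1$.
\item The improvement in DTOL requires a known horizon. Every anytime learner with sublinear regret has order gap $\Omega(\sqrt{T\log d})$. Hence GMM's fairness guarantee for Decreasing Hedge is optimal among such base learners, even for groups with identical data (Section~\ref{sec:anytime}).
\end{enumerate}
After fixing the setting, we develop in Section~\ref{sec:general} the tool that all the lower bounds share.

\section{Problem Setting and the Order Gap}

The symbols $c$ and $C$ denote positive absolute constants whose values may change. We write $e_j$ for a standard basis vector, $\one_A$ for the indicator vector of $A$, and $x_+$ for the coordinatewise positive part of $x$. Logarithms are natural.

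\paragraph{Problem setting.}
In round $t\in[T]$, Learner plays a point $w_t$ of a compact convex set $\W\subseteq\RR^d$, then sees a convex function $f_t$ and pays $f_t(w_t)$. Its cumulative loss is $\hat L_T=\sum_t f_t(w_t)$, and its regret is $\hat L_T-\min_{w\in\W}\sum_t f_t(w)$. We consider two classes of problems. In \emph{Euclidean OCO}, $\W$ lies in the Euclidean unit ball and the losses are $1$-Lipschitz. In \emph{DTOL}, $\W$ is the simplex $\Delta_d$ with $d\ge2$, and $f_t(w)=\langle\ell_t,w\rangle$ with $\ell_t\in[-1,1]^d$. Using $[0,1]^d$ instead would halve all regrets and gaps.

A learner is any Borel rule for choosing $w_t$ from the past. It knows $T$ unless we call it \emph{anytime}. It may randomize, in which case $\hat L_T$ denotes its expected loss on a fixed sequence. Let $\Rmax$ and $\Rmin$ be the supremum and infimum of its regret over all sequences of length $T$.

\begin{definition}
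The \emph{order gap} of a learner is
\[
\gap=\sup_{f_1,\dots,f_T}\ \max_{\pi}\ \big|\hat L_T(f_1,\dots,f_T)-\hat L_T(f_{\pi(1)},\dots,f_{\pi(T)})\big|,
\]
where $\pi$ ranges over the permutations of $[T]$.
\end{definition}

\paragraph{Relation to best-case lower bounds.}
Let $V_m$ be the unconstrained minimax regret for $m$ rounds. The sum in the next statement is $O(\sqrt T)$ in Euclidean OCO and $O(\sqrt{T\log d})$ in DTOL.

\begin{proposition}\label{prop:best}
Every learner satisfies $-\gap-\sum_{m=1}^T V_m/m\le\Rmin\le-\gap+\Rmax$.
\end{proposition}

\begin{proof}
The upper bound holds because the benchmark ignores the order. For the lower bound, fix $T$ losses with average $\bar f$ and present them in a uniformly random order $\pi$. It suffices to show that the expected regret is at least $-\sum_m V_m/m$.

Let $H_m$ and $H_m'$ be sums of $m$ of the losses, drawn without and with replacement respectively. When $m$ losses remain, the next is uniform among them, so Learner's expected loss in that round is at least $\frac1m\E\min H_m$. We can realize $H'_m$ as $\sum_{i\le m}n_if_{\pi(i)}$, with exchangeable multiplicities $n_i$ that have mean $1$ and are independent of $\pi$. As in \citet{hoeffding1963probability}, Jensen's inequality then gives $\E\min H_m\ge\E\min H_m'$. Running a minimax learner on the i.i.d.\ sample shows that $m\min\bar f\le\E\min H'_m+V_m$. Now divide by $m$ and sum.
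\end{proof}

\paragraph{FTRL.}
Let $\Phi$ be $1$-strongly convex with respect to a norm in which the losses are $1$-Lipschitz. FTRL plays as $w_{t+1}$ the minimizer in $\Psi_t=\min_{w\in\W}\{\sum_{r\le t}f_r(w)+\Phi(w)/\eta\}$. Then
\[
0\le f_t(w_t)-(\Psi_t-\Psi_{t-1})\le\eta/2 .
\]
The left inequality comes from substituting $w_t$ into $\Psi_t$, and is GMM's monotonicity of the regularized regret. The right inequality is the usual consequence of strong convexity. Since $\Psi_T$ ignores the order, summing over $t$ gives
\begin{equation}\label{eq:ftrl}
\gap\le\frac{\eta T}2,\qquad \Rmax\le\frac{\max\Phi-\min\Phi}{\eta}+\frac{\eta T}2 .
\end{equation}
The range of $\Phi$ is at most $1/2$ for $\Phi(w)=\|w\|_2^2/2$ in Euclidean OCO. It is $\log d$ for the negative entropy in DTOL, where the algorithm is Hedge.

\section{A general tool for lower bounds}\label{sec:general}

Our lower bounds use linear losses, so a randomized learner can be replaced by its mean action. It is convenient to work with the gains $g_t=-\ell_t$. They lie in a symmetric set $\B$, the Euclidean unit ball or the cube, and satisfy $|\langle w,g_t\rangle|\le1$ on $\W$.

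Fix a learner with $\Rmax=R$ and $\gap\le S$. Let it play a fixed action after round $T$, and write $\Gamma(g_1,\dots,g_n)=\sum_{t\le n}\langle w_t,g_t\rangle$ for its gain on a sequence of any length $n$. Short sequences can be padded with zeros. Hence the regret is at most $R+2n\one\{n>T\}$, and
\begin{equation}\label{eq:reorder}
\text{reordering a sequence of length $n$ changes $\Gamma$ by at most } S+2n\one\{n>T\}.
\end{equation}
Long sequences will be negligible because
\begin{equation}\label{eq:tail}
\sum_{n>T}2n\,\frac{(T/8)^n}{n!}\le\sum_{n\ge1}2n\,(e/8)^n\le2 .
\end{equation}

Let $\nu$ be a finitely supported complex measure on $\B$ whose total mass $\mass(\nu)$ is real and nonnegative. We write $\|\nu\|$ for its total variation. We call $\int g\,d\nu(g)$ its \emph{moment} and $\|\nu\|-\mass(\nu)$ its \emph{excess}. Define
\[
F(\nu)=e^{-\mass(\nu)}\sum_{n\ge0}\frac1{n!}\int\Gamma\,d\nu^{\otimes n}.
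\]
For positive $\nu$, this is Learner's expected gain on a \emph{Poisson sample} of $\nu$, that is, on $\mathrm{Poisson}(\mass(\nu))$ independent draws from $\nu/\mass(\nu)$. Complex measures are needed only in the appendix.

A small order gap forces $F$ to depend on little besides the moment.

\begin{lemma}\label{lem:moment}
Suppose that $\nu$ and $\nu'$ have the same moment, total variation at most $T/24$, and excess at most $k$. Then $|F(\nu)-F(\nu')|\le2Se^{3k}+4$.
\end{lemma}

\begin{proof}
Consider first two measures with $\|\nu_1\|+\|\nu_0\|\le T/8$, where $\nu_0$ has moment zero. Expand $(\nu_1+\nu_0)^{\otimes n}$ into $2^n$ products. In each product, move the rounds drawn from $\nu_1$ to the front. By \eqref{eq:reorder} and \eqref{eq:tail}, this changes $F(\nu_1+\nu_0)$ by at most
\[
S\exp\big(\|\nu_1\|+\|\nu_0\|-\mass(\nu_1+\nu_0)\big)+2 .
\]
The gain of a round drawn from $\nu_0$ integrates to zero, since $w_t$ depends only on earlier rounds. The reordered sum is therefore
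\[
e^{-\mass(\nu_1+\nu_0)}\sum_{i,j\ge0}\frac{\mass(\nu_0)^j}{i!\,j!}\int\Gamma\,d\nu_1^{\otimes i}=F(\nu_1).
\]
Now let $\check\nu$ be the image of $\nu$ under $g\mapsto-g$. Both $\nu+\check\nu$ and $\check\nu+\nu'$ have moment zero. Thus $F(\nu+\check\nu+\nu')$ is within $Se^{3k}+2$ of both $F(\nu')$ and $F(\nu)$.
\end{proof}

From now on, put $\tau=T/200$ and $s=S+2$, so that the error in Lemma~\ref{lem:moment} is $2s$ for positive measures. For $x\in\tau\B$, define
\[
\alpha_x=\tau\delta_{x/\tau},\qquad\varphi(x)=F(\alpha_x).
\]
A Poisson sample of $\alpha_x$ is a constant sequence, on which no learner can beat the best action. Combining this with the regret bound and \eqref{eq:tail}, we get
\begin{equation}\label{eq:phi}
\max_{w\in\W}\langle w,x\rangle-R-2\ \le\ \varphi(x)\ \le\ \max_{w\in\W}\langle w,x\rangle .
\end{equation}
Our strategy is to move $x$ in ways that increase $\max_w\langle w,x\rangle$ faster than they can increase $\varphi(x)$.

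\section{FTRL is optimal in online convex optimization}\label{sec:oco}

\begin{theorem}\label{thm:oco}
Let $T\ge1$ and $S\ge0$.
\begin{enumerate}[label=(\alph*)]
\item Every Euclidean OCO problem has a learner with $\gap\le S$ and $\Rmax\le C\big(\sqrt T+\frac T{1+S}\big)$.
\item Let $d\ge T^2$ and $\W=\{w\in\RR^d:w\ge0,\ \|w\|_2\le1\}$. Even if Nature is restricted to linear losses, every learner with $\gap\le S$ has $\Rmax\ge c\big(\sqrt T+\frac T{1+S}\big)$.
\end{enumerate}
\end{theorem}

For $S\ge1$, part (a) is \eqref{eq:ftrl} with $\eta=\min\{2S/T,1/\sqrt T\}$. For $S<1$, a fixed action suffices. The rest of this section proves (b).

The basic idea is as follows. For this action set, $\max_w\langle w,x\rangle=\|x_+\|_2$. We choose two distributions $\mu,\mu'$ on $[-1,1]$ so that vectors with $N$ i.i.d.\ coordinates from them have benchmarks about $\sqrt N$ apart. We then show that about $T$ coordinates can be switched from $\mu$ to $\mu'$ \emph{all at once}, while changing $\E\varphi$ by only $O(S+1)$. It follows that $\sqrt N\lesssim R+(S+1)N/T$, and we optimize $N$.

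Matching moments is a standard device for nonsmooth functionals \citep{lepski1999estimation}, and the choice of $\W$ is inspired by the limits on smooth approximation in Hilbert space found by \citet{nemirovski1973polynomial}. Matching moments makes two samples close. To switch $T$ coordinates at once, we need them to have exactly the same law.

\subsection{Making two samples identical}

Define
\[
\mu=\tfrac5{16}\delta_{-3/5}+\tfrac{10}{16}\delta_{1/5}+\tfrac1{16}\delta_{1},
\]
and let $\mu'$ be its reflection about zero. The first and third moments of $\mu$ vanish, so $\mu$ and $\mu'$ have the same moments up to order four. On the other hand,
\begin{equation}\label{eq:mu}
\E_\mu v_+^2=\tfrac{35}{400},\qquad\E_{\mu'}v_+^2=\tfrac{45}{400}.
\end{equation}
Draw $v\sim\mu$ and, independently, $K\sim\mathrm{Poisson}(1)$. Then toss $K$ independent signs of mean $v$. Let $\lambda$ be the law of the \emph{state}, by which we mean the pair (number of pluses, number of minuses). Define $\lambda'$ from $\mu'$ in the same way. The \emph{level} of a state is its total number of signs.

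\begin{lemma}\label{lem:couple}
There are two randomized stopping rules with the following property. Start from $\lambda$ and append fair signs until the first rule stops. Or start from $\lambda'$ and append fair signs until the second rule stops. The two final states have the same law, and the final level has a finite second moment.
\end{lemma}

\begin{proof}
We use the filling scheme from the theory of Markov chains \citep{rost1971stopping,pitman1976coupling}. Let $P$ be the kernel that appends one fair sign, and put $D=\sum_{i\ge0}(\lambda-\lambda')P^i$. This sum is finite on each level, and $D=\lambda-\lambda'+DP$.

We first bound the restriction $D_n$ of $D$ to level $n$. Take $K\le n$ signs of mean $v$ and $n-K$ fair signs, and shuffle them, which does not change the state. With respect to the uniform law on $\{\pm1\}^n$, the result has density $\sum_r\binom Krv^r\chi_r$. Here $\chi_r$ is the average of the $\binom nr$ multilinear monomials of degree $r$. By orthogonality, $\E|\chi_r|\le\binom nr^{-1/2}$. The terms with $r\le4$ cancel between $\mu$ and $\mu'$. Also $\E\binom Kr=1/r!$, and $\binom nr\ge(n/r)^5$ for $5\le r\le n$. Therefore
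\begin{equation}\label{eq:Dn}
\|D_n\|\le2\sum_{r=5}^n\frac1{r!}\binom nr^{-1/2}\le Cn^{-5/2}.
\end{equation}

Write $D=D^+-D^-$ for the positive and negative parts, and set $u=\lambda+D^+P$ and $u'=\lambda'+D^-P$. Then $u-u'=D$, so
\[
u-D^+=u'-D^-=\min\{u,u'\}\ge0 .
\]
At a state $y$, the first rule continues with probability $D^+(y)/u(y)$ and the second with probability $D^-(y)/u'(y)$, where $0/0=0$. By induction on the level, the first process visits $y$ with probability $u(y)$ and continues from $y$ with probability $D^+(y)$. The same holds for the second process with $u'$ and $D^-$. Both therefore stop at $y$ with probability $\min\{u(y),u'(y)\}$.

The final level exceeds $n$ with probability at most $\Pr(K>n)+\|D_n\|$, which is $O(n^{-5/2})$ by \eqref{eq:Dn}. So both processes stop almost surely, and the second moment is finite.
\end{proof}

\subsection{Switching a block of coordinates}

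\begin{lemma}\label{lem:block}
There are constants $0<c_0\le1/200$ and $C_0\ge1$ such that the following holds. Let $A$ be a set of $b\le c_0T$ coordinates. Let $x$ vanish on $A$ and satisfy $\|x\|_2^2+b\le\tau^2$. Let $v$ and $v'$ be supported on $A$, with i.i.d.\ coordinates from $\mu$ and $\mu'$ respectively. Then
\[
|\E\varphi(x+v)-\E\varphi(x+v')|\le C_0(S+1).
\]
\end{lemma}

\begin{proof}
The positive measure
\[
\nu_v=\alpha_x+\sum_{j\in A}\Big(\frac{1+v_j}2\,\delta_{e_j}+\frac{1-v_j}2\,\delta_{-e_j}\Big)
\]
has moment $x+v$ and mass at most $2\tau$. By Lemma~\ref{lem:moment}, $|\varphi(x+v)-F(\nu_v)|\le2s$, and likewise for $v'$. It remains to compare $\E F(\nu_v)$ with $\E F(\nu_{v'})$.

Draw $v$ and then a Poisson sample of $\nu_v$. The sample contains $\mathrm{Poisson}(\tau)$ copies of $x/\tau$. Independently for each $j\in A$, the numbers of copies of $e_j$ and $-e_j$ have joint law $\lambda$. For each $j\in A$ in turn, append vectors $\pm e_j$ with fair signs until the first rule of Lemma~\ref{lem:couple} stops. Learner's gains in the appended rounds are bounded martingale differences, and the expected number of these rounds is finite. Its expected gain on the extended sequence is thus still $\E F(\nu_v)$.

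Do the same for $v'$ with the second rule. By Lemma~\ref{lem:couple}, the two extended sequences have the same law as multisets. We can therefore couple them so that one is a reordering of the other. If $L$ is their common length, then \eqref{eq:reorder} gives
\[
|\E F(\nu_v)-\E F(\nu_{v'})|\le S+2\,\E[L\one\{L>T\}].
\]
The length $L$ is the independent sum of a $\mathrm{Poisson}(\tau)$ variable and $b$ final levels. For small enough $c_0$, we have $\E L\le T/2$ and $\Var L\le CT$. When $L>T$, we have $(L-\E L)^2\ge L^2/4\ge LT/4$. Hence $\E[L\one\{L>T\}]\le4\Var(L)/T\le C$.
\end{proof}

\subsection{Bounding the regret}

\begin{proof}[Proof of Theorem~\ref{thm:oco}(b)]
Against $T$ independent fair gains $\pm e_1$, Learner gains zero in expectation and the best action gains at least $c\sqrt T$. So $R\ge c\sqrt T$. Set
\[
b=\lfloor c_0T\rfloor,\qquad m=\Big\lfloor\frac b{(52\,C_0(S+1))^2}\Big\rfloor,\qquad N=mb .
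\]
If $m=0$, then $T/(S+1)\le C\sqrt T$ and we are done. Suppose that $m\ge1$, and note that $N\le b^2\le\tau^2\le d$.

Let $X$ and $X'$ be supported on the first $N$ coordinates, with i.i.d.\ entries from $\mu$ and $\mu'$ respectively. Switching one block of $b$ coordinates at a time, Lemma~\ref{lem:block} gives
\[
\E\varphi(X')-\E\varphi(X)\le m\,C_0(S+1)\le\sqrt N/52 .
\]
By \eqref{eq:mu} and Jensen's inequality, $\E\|X_+\|_2\le\sqrt{35N/400}$. The variable $Y=\|X'_+\|_2^2$ is a sum of independent terms in $[0,1]$, so $\Var Y\le\E Y$. Thus $\E|\sqrt Y-\sqrt{\E Y}|\le\E|Y-\E Y|/\sqrt{\E Y}\le1$, and $\E\|X'_+\|_2\ge\sqrt{45N/400}-1$. Since $(\sqrt{45}-\sqrt{35})/20>1/26$, inequality \eqref{eq:phi} yields
\[
\E\varphi(X')-\E\varphi(X)\ge\sqrt N/26-R-3 .
\]
We conclude that $R+3\ge\sqrt N/52\ge cT/(S+1)$. The additive constant can be absorbed because $R\ge c\sqrt T$.
\end{proof}

\section{The optimal trade-off in DTOL}\label{sec:dtol}

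Let $R^*(T,d,S)$ be the infimum of $\Rmax$ over DTOL learners with $\gap\le S$.

\begin{theorem}\label{thm:dtol}
Let $T\ge1$, $d\ge2$ and $S>0$, and put $\Lambda=\log(1+T/S^2)$. If $\Lambda\le d^{1/3}$, then
\[
R^*(T,d,S)=\Theta\Big(\min\big\{T,\ \sqrt{T\log d}+\sqrt{T\Lambda}\,\log d\big\}\Big),
\]
with absolute constants. The upper bound holds for every $\Lambda$.
\end{theorem}

For $S\ge\sqrt T$, the second term is of order $T\log(d)/S$, which is what Hedge attains. For $S\le\sqrt T$, it depends on $S$ only through a logarithm. We first give the algorithm for the latter regime, then a lower bound for each regime.

\subsection{Hedge with complex multipliers}

The order gap of Hedge comes from the higher-order terms in the Taylor expansion of its potential. We cancel all of them at once. Let $\xi=2e^{i\theta}$, where $\theta$ has density $(1+\cos\theta)/(2\pi)$ on $[-\pi,\pi]$. Then $\E\xi=1$ and $\E\xi^r=0$ for $r\ge2$, so
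\begin{equation}\label{eq:xi}
\E f(\xi)=f(0)+f'(0)\quad\text{for every $f$ holomorphic on }\{|\zeta|<3\}.
\end{equation}
We multiply each past gain by an independent copy of $\xi$. This resembles the dropout perturbation of \citet{vanerven2014follow}. The use of imaginary noise to cancel bias is known from measurement error models \citep{stefanski1989unbiased}.

The potential $\eta^{-1}\log\sum_je^{\eta z_j}$ has singularities in $\mathbb C^d$, which we cut out. For $z=x+iy$, let
\[
p_j(x)=\frac{e^{\eta x_j}}{\sum_ke^{\eta x_k}},\qquad
\rho(z)=\sum_jp_j(x)e^{i\eta y_j},\qquad
U(z)=\frac1\eta\log\sum_je^{\eta x_j}+\frac1\eta\,u\big(|\rho(z)|^2\big).
\]
Here $u$ is a fixed $C^2$ function on $[0,1]$ that equals $\frac12\log$ on $[\frac14,1]$. Wherever $|\rho|\ge1/2$, we have $U(z)=\eta^{-1}\log|\sum_je^{\eta z_j}|$. Writing $Z_t=X_t+iY_t=\sum_{r\le t}\xi_rg_r$, the algorithm plays the deterministic vector
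\begin{equation}\label{eq:alg}
w_t=\E\,\nabla_xU(Z_{t-1}).
\end{equation}

\begin{proposition}\label{prop:alg}
If $\eta\le c/\sqrt T$, then \eqref{eq:alg} lies in $\Delta_d$, and
\[
\Rmax\le\frac{\log d}\eta+C\eta T,\qquad\gap\le C\eta T\exp\Big(-\frac1{32\eta^2T}\Big).
\]
\end{proposition}

\begin{proof}
Let $\E'$ denote expectation given the real parts of all the $\xi_r$. Under this conditioning, $X_t$ is fixed and the signs of the $\im\xi_r$ are independent and fair. So each $Y_{t,j}$ is sub-Gaussian with variance proxy $4T$, and $\E'\exp(Y_{t,j}^2/(16T))\le\sqrt2$. Put $Q_t=\sum_jp_j(X_t)Y_{t,j}^2$. Then $\E Q_t\le4T$, and $\E\exp(Q_t/(16T))\le\sqrt2$ by convexity. Since $|\rho(Z_t)|\ge\re\rho(Z_t)\ge1-\eta^2Q_t/2$, we get
\begin{equation}\label{eq:bad}
\Pr\big(|\rho(Z_t)|<\tfrac34\big)\le\sqrt2\exp\Big(-\frac1{32\eta^2T}\Big).
\end{equation}

\emph{The weights are valid.} Differentiation gives
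\[
\partial_{x_j}U=p_j\Big(1+2u'(|\rho|^2)\re\big[\bar\rho\,(e^{i\eta y_j}-\rho)\big]\Big).
\]
These numbers sum to $1$. Moreover $|e^{i\eta y_j}-\rho|\le\eta\sum_kp_k|y_j-y_k|$, and at $z=Z_t$ the right side has $\E'$-mean at most $4\eta\sqrt T$. For small enough $c$, it follows that $\E'\partial_{x_j}U(Z_t)\ge0$.

\emph{The order gap.} For $g\in[-1,1]^d$, consider the one-step error
\[
\varepsilon(z,g)=\E\,U(z+\xi g)-U(z)-\langle\nabla_xU(z),g\rangle .
\]
Along a real direction $a$, the derivative of $p_j$ is $\eta p_j(a_j-\langle p,a\rangle)$. Hence, along any complex direction of sup norm at most $3$, the first two derivatives of $\rho$ are $O(\eta)$ and $O(\eta^2)$, and the second derivative of $U$ is $O(\eta)$. These bounds do not depend on $d$. As $\E\xi=1$, Taylor's theorem gives $|\varepsilon(z,g)|\le C\eta$ for every $z$.

If $|\rho(z)|\ge3/4$, then $|\rho(z+\zeta g)|>1/2$ for $|\zeta|<3$, again for small enough $c$. On this disc, $\zeta\mapsto U(z+\zeta g)$ is the real part of a holomorphic function, so $\varepsilon(z,g)=0$ by \eqref{eq:xi}. Summing over the rounds and using \eqref{eq:bad},
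\begin{equation}\label{eq:sym}
\Big|\sum_{t=1}^T\langle w_t,g_t\rangle-\big(\E\,U(Z_T)-U(0)\big)\Big|\le C\eta T\exp\Big(-\frac1{32\eta^2T}\Big).
\end{equation}
The law of $Z_T$ does not depend on the order of the gains. This proves the bound on $\gap$.

\emph{The regret.} Since $u(1)=0$, we have $u(|\rho(Z_T)|^2)\ge-C(1-|\rho(Z_T)|)\ge-C\eta^2Q_T$. Thus for every $j$,
\[
\E\,U(Z_T)\ge\E X_{T,j}-C\eta T=\sum_tg_{t,j}-C\eta T .
\]
The claim follows from \eqref{eq:sym} and $U(0)=\eta^{-1}\log d$.
\end{proof}

\subsection{The lower bound for large gaps}

We return to the notation of Section~\ref{sec:general}. A small advantage for a random class of experts can be hidden in noise, and then $\varphi$ cannot collect all of it.

\begin{lemma}\label{lem:plant}
Partition the experts into $M\ge2$ nonempty classes $A_1,\dots,A_M$. Let $0<\beta\le\min\{1,\frac14\sqrt{\log(M)/T}\}$ and $a=\tau\beta$. Then $R\ge\beta T/4$. Moreover, if $\|x\|_\infty+a\le\tau$, then
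\[
\frac1M\sum_{J=1}^M\varphi(x+a\one_{A_J})\le\varphi(x)+\frac{3a}4+3s .
\]
\end{lemma}

\begin{proof}
Let $P_J$ be the law of a sign vector that is constant on each class and independent across classes, with mean $\beta$ on $A_J$ and mean zero elsewhere. Let $P_0$ be the same law with all means zero. Draw $J$ uniformly. Suppose that $q\in\Delta_M$ is computed from at most $T$ draws from $P_J$ and from independent data.

The likelihood ratio $L_J$ of $P_J^{\otimes T}$ to $P_0^{\otimes T}$ satisfies $\E_0L_J^2=(1+\beta^2)^T\le M^{1/16}\le1+M/16$. By the Cauchy--Schwarz inequality and $\sum_Jq_J^2\le1$,
\[
\E q_J=\frac1M+\frac1M\,\E_0\sum_Jq_J(L_J-1)\le\frac1M+\frac1M\sqrt{M\cdot\frac M{16}}\le\frac34 .
\]
Taking $q$ to be Learner's weights on the classes, we see that its expected gain in a round drawn from $P_J$ is at most $3\beta/4$. This includes rounds after $T$, where its action is fixed. Playing $T$ such rounds gives $R\ge\beta T/4$.

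Next, $\varphi(x+a\one_{A_J})\le F(\alpha_x+\tau P_J)+2s$ by Lemma~\ref{lem:moment}. In a Poisson sample of $\alpha_x+\tau P_J$, moving the rounds drawn from $\alpha_x$ to the front changes the expected gain by at most $s$. These rounds then contribute $\varphi(x)$. The others contribute at most $\tau\cdot3\beta/4$ on average over $J$.
\end{proof}

With singleton classes, the first statement recovers the standard bound
\begin{equation}\label{eq:base}
R\ge c\min\{T,\sqrt{T\log d}\}.
\end{equation}

\begin{proposition}\label{prop:large}
If $S\ge\sqrt T$, then $R\ge c\min\{T,\ T\log(d)/S\}$.
\end{proposition}

\begin{proof}
Take $a=24s$, $\beta=a/\tau$ and $M=\lceil\exp(16T\beta^2)\rceil$, so that $\log M\asymp S^2/T$. Let
\[
n=\min\{\lfloor\log d/\log M\rfloor,\ \lfloor\tau/a\rfloor\}.
\]
If $n=0$, then $S\ge c\sqrt{T\log d}$ or $S\ge cT$. In either case the claim follows from \eqref{eq:base}.

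Otherwise $\beta\le1$, and we can label the experts by strings in $[M]^n$ so that every string is used. Starting from $x=0$, apply Lemma~\ref{lem:plant} $n$ times. At step $i$, partition by the $i$th symbol and raise by $a$ a class that minimizes the resulting value of $\varphi$. Some expert is raised at every step. The final point thus has $\max_jx_j=24ns$ and $\varphi(x)\le21ns$. By \eqref{eq:phi}, $R\ge3ns-2\ge2ns$, which proves the claim.
\end{proof}

\subsection{The lower bound for small gaps}

\begin{proposition}\label{prop:small}
There is a constant $C_1$ such that the following holds for $T\ge C_1$. Let $k\ge1$ be real and $n\ge1$ an integer, with
\[
n\sqrt{kT}\le T/800,\qquad S\le\sqrt T\,e^{-C_1k},\qquad d\ge k^2e^{C_1n}.
\]
Then $R+2\ge n\sqrt{kT}/4$.
\end{proposition}

The proof is in Appendix~\ref{app:small}. It shows that for \emph{any} learner with such a small gap, $\varphi$ has an almost holomorphic extension to imaginary parts of size $h=\sqrt{kT}$. We use the extension to spread a small fraction of the experts along $[0,nh]$, at almost no cost. Sliding these experts slightly to the right has the same effect as raising one expert from $0$ to $nh$. Since $\varphi$ hardly responds to the slide, it cannot follow the maximum.

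\begin{proof}[Proof of Theorem~\ref{thm:dtol}]
We begin with the upper bound. A fixed action has gap zero and regret at most $2T$. If $S\ge\sqrt T$, then $\sqrt{T\Lambda}\asymp T/S$, and we use Hedge with $\eta=\min\{2S/T,\sqrt{2\log(d)/T}\}$ in \eqref{eq:ftrl}. If $S<\sqrt T$, then $\Lambda\ge\log2$, and we use Proposition~\ref{prop:alg} with $\eta=c/\sqrt{T\Lambda}$. For small enough $c$, the gap is at most $\sqrt Te^{-\Lambda/2}\le S$, and the regret is $O(\sqrt{T\Lambda}\log d)$.

For the lower bound, \eqref{eq:base} accounts for the term $\sqrt{T\log d}$ and settles the case of bounded $T$. So let $T$ be large, and fix a large constant $\Lambda_0$. If $\Lambda\le\Lambda_0$, then $S\ge c\sqrt T$. We apply Proposition~\ref{prop:large} with $\max\{S,\sqrt T\}$ in place of $S$, and use $\sqrt{T\Lambda}\le T/S$. If $\Lambda_0<\Lambda\le d^{1/3}$, take
\[
k=\min\Big\{\frac\Lambda{4C_1},\frac T{800^2}\Big\},\qquad
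n=\min\Big\{\Big\lfloor\frac{\log d}{3C_1}\Big\rfloor,\Big\lfloor\frac{\sqrt{T/k}}{800}\Big\rfloor\Big\}.
\]
Both are at least $1$. Also $S=\sqrt T(e^\Lambda-1)^{-1/2}\le\sqrt Te^{-\Lambda/4}$ and $k^2e^{C_1n}\le d^{2/3}d^{1/3}$. Proposition~\ref{prop:small} gives $R\ge c\min\{T,\sqrt{T\Lambda}\log d\}$.
\end{proof}

\section{Anytime algorithms and group fairness}\label{sec:anytime}

With a known horizon, accepting more regret buys a smaller order gap. Without one, no sublinear amount of regret does.

\begin{theorem}\label{thm:anytime}
Fix $d\ge2$. Every anytime DTOL learner with $\Rmax=o(T)$ satisfies
\[
\liminf_{T\to\infty}\frac{\gap}{\sqrt{T\log d}}\ge c .
\]
\end{theorem}

\begin{proof}
Given $\epsilon>0$, choose $B_\epsilon$ so that the regret after $t$ rounds is at most $\epsilon t+B_\epsilon$ for every $t$. For large $T$, apply Section~\ref{sec:general} to the first $T$ rounds of the learner, with $S=\gap$. Use Lemma~\ref{lem:plant} with singleton classes, $x=0$ and $\beta=\frac14\sqrt{\log(d)/T}$, so that $a=\sqrt{T\log d}/800$. Some expert $j$ then has $\varphi(ae_j)\le3a/4+3s$.

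The measure $a\delta_{e_j}$ also has moment $ae_j$, but its Poisson sample has expected length only $a$. The anytime guarantee and \eqref{eq:tail} give $F(a\delta_{e_j})\ge(1-\epsilon)a-B_\epsilon-2$. By Lemma~\ref{lem:moment}, $F(a\delta_{e_j})\le\varphi(ae_j)+2s$. Hence $5s\ge(\frac14-\epsilon)a-B_\epsilon-2$. Take $\epsilon=1/8$ and let $T\to\infty$.
\end{proof}

GMM's two-sided bound for Decreasing Hedge implies $\gap=O(\sqrt{T\log d})$, so the rate in Theorem~\ref{thm:anytime} is attained.

\paragraph{Group fairness.}
\citet{blum2018preserving} and GMM run one copy of a base learner for each group. They assume that every expert has the same average loss on all groups, and they bound the difference between the average losses of the copies. Two groups that receive the same $T$ losses in different orders satisfy this assumption. Over such instances, the supremum of the difference is exactly $\gap/T$.

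By Theorem~\ref{thm:anytime}, this difference is $\Omega(\sqrt{\log(d)/T})$ for every anytime base learner with sublinear regret, which matches GMM's guarantee. If the group size is known, Proposition~\ref{prop:alg} reduces it to $T^{-r}$ for any fixed $r$, with regret $O(\sqrt{T\log T}\log d)$. In the OCO problem of Theorem~\ref{thm:oco}, every base learner with regret $R$ leaves a difference of at least $c/R-1/T$.

\section{Discussion}

We have determined how closely a learner's best and worst orderings can be made to agree. In OCO, the argument behind GMM's best-case lower bound already gives the optimal trade-off. In DTOL with a known horizon, it is optimal down to a gap of order $\sqrt T$ and can be improved exponentially below that.

The results have limits. The matching lower bound of Theorem~\ref{thm:dtol} is stated only for $\Lambda\le d^{1/3}$. The algorithm \eqref{eq:alg} is defined by an expectation, and we have not studied the cost of computing it. The lower bound of Theorem~\ref{thm:oco} uses one action set in high dimension. It would be interesting to know whether nonlinear convex losses force the same trade-off on an interval, at least for deterministic learners. Another natural case is that of strongly convex losses, where the regret is logarithmic and the reflection in Lemma~\ref{lem:moment} is unavailable.

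\appendix

\section{Proof of Proposition~\ref{prop:small}}\label{app:small}

Put $h=\sqrt{kT}$ and $H=nh$, so that $4H\le\tau$. Put $\epsilon=2Se^{3600k}+4$. For large enough $C_1$, we have $\epsilon\le h/200$. We assume that $R+2<H/4$ and deduce that $d<k^2e^{C_1n}$.

\subsection{Extending $\varphi$ to complex arguments}

For $v\in[-1,1]^d$ and complex $\zeta$ with $|\zeta|\le\tau/2$, let
\[
\beta_{v,\zeta}=\frac{\tau+\zeta}2\,\delta_v+\frac{\tau-\zeta}2\,\delta_{-v}.
\]
This measure has mass $\tau$ and moment $\zeta v$. Since $|\tau\pm\zeta|\le\tau\pm\re\zeta+(\im\zeta)^2/\tau$, its excess is at most $(\im\zeta)^2/\tau\le\tau/4$. On the domain $\Omega=\{x+iy:\|x\|_\infty\le\tau,\ \|y\|_\infty\le2h\}$, define
\[
\psi(x+iy)=F\big(\alpha_x+\beta_{y/(2h),\,2ih}\big).
\]
By Lemma~\ref{lem:moment}, $|\psi(x)-\varphi(x)|\le\epsilon$ at real points.

\paragraph{Claim 1:} On $\Omega$, we have $|\psi(x+iy)|\le e^{800k}(\|x\|_\infty+\sqrt T)$.

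\begin{proof}
Let $v=y/(2h)$. The positive measure $\bar\nu=\alpha_x+\frac12|\tau+2ih|(\delta_v+\delta_{-v})$ dominates the variation of the measure that defines $\psi$. It has moment $x$, and its mass is at most $2\tau+4h^2/\tau=2\tau+800k\le T$. Thus $|\psi|\le e^{800k}\,\E|\Gamma|$, where $\Gamma$ is evaluated on a Poisson sample of $\bar\nu$.

In each round, the conditional mean gain is at most $\|x\|_\infty/\mass(\bar\nu)$ in absolute value. These means contribute at most $\|x\|_\infty$ to $\E|\Gamma|$. What remains is a martingale with variance at most $\mass(\bar\nu)\le T$.
\end{proof}

\paragraph{Claim 2:} Let $z\in\Omega$ and $v\in\mathbb C^d$ with $\|v\|_\infty\le1$. There is an entire function $f_{z,v}$ such that $|\psi(z+h\zeta v)-f_{z,v}(\zeta)|\le\epsilon$ whenever $|\zeta|\le1$ and $z+h\zeta v\in\Omega$. It is Borel in $(z,v)$, and bounded on compact sets uniformly in $(z,v)$.

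\begin{proof}
Write $z=x+iy$ and $v=v_1+iv_2$, and set
\[
f_{z,v}(\zeta)=F\big(\alpha_x+\beta_{y/(2h),\,2ih}+\beta_{v_1,\,h\zeta}+\beta_{v_2,\,ih\zeta}\big),
\]
using the same formula for $\beta$ at every $\zeta$. The measure is affine in $\zeta$ and has constant mass, so the series for $F$ converges locally uniformly, and uniformly in $(z,v)$. For $|\zeta|\le1$, the measure has moment $z+h\zeta v$, total variation at most $5\tau\le T/24$, and excess at most $6h^2/\tau=1200k$. Now apply Lemma~\ref{lem:moment}.
\end{proof}

Call a random vector $V\in\mathbb C^d$ a \emph{circular step} if $\|V\|_\infty\le1$ and, given the past, $e^{i\theta}V$ has the same law as $V$ for every $\theta$. Suppose that $Z$ is determined by the past, and that $hZ$ and $h(Z+V)$ lie in $\Omega$ almost surely. Claim 2 and the mean value property on the unit circle give
\begin{equation}\label{eq:step}
|\E\psi(h(Z+V))-\E\psi(hZ)|\le2\epsilon .
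\end{equation}

\subsection{Spreading the experts along a segment}

Consider a walk in $\mathbb C$ that starts at $0$. While its imaginary part lies in $[-1,1]$, it takes independent steps uniform on the unit disc. Otherwise it stays where it is. Let $\omega$ be its law after $4n$ steps. The walk remains in the rectangle $\{|\re|\le4n,\ |\im|\le2\}$.

For $I\subseteq\RR$, let $\kappa_I$ be Lebesgue measure on $I$ convolved with the uniform law on the disc of radius $1/2$. Put $\gamma=16^{-4n}/2$.

\paragraph{Claim 3:} We have $\omega\ge\gamma\kappa_{[0,n]}$.

\begin{proof}
The measure $\kappa_{[0,n]}$ has density at most $4/\pi\le2$. Let $w$ lie in its support, so that $|w|\le2n$ and $|\im w|\le1/2$. Consider the discs of radius $1/4$ around the points $jw/(4n)$ for $0\le j<4n$. They lie in $\{|\im|\le1\}$, and consecutive centers are at most $1/2$ apart. From any point of one disc, the walk therefore enters the next with probability $1/16$. From the last disc, the final step has density $1/\pi$ at $w$. So the absolutely continuous part of $\omega$ has density at least $16^{-4n}$ at $w$.
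\end{proof}

For complex $\zeta$ with $|\zeta|\le1$, Claim 3 shows that
\[
\pi_\zeta=\frac12\big(\omega-\gamma\kappa_{[0,n]}\big)+\frac{1-\gamma}2\,\delta_0+\frac\gamma2\,\big(\kappa_{[-1,n]}\text{ translated by }\zeta\big)
\]
is a probability measure on the same rectangle. Let $Z^\zeta$ have $d$ independent coordinates with this law, so that $hZ^\zeta\in\Omega$. We can realize $Z^\zeta$ as $Z^0+\zeta v$, where $v\in\{0,1\}^d$ marks the coordinates drawn from the third component. By Claim 2, the entire function $G(\zeta)=\E f_{hZ^0,v}(\zeta)$ is within $\epsilon$ of $\E\psi(hZ^\zeta)$ on the closed unit disc. By Claim 1,
\begin{equation}\label{eq:growth}
|G(\zeta)|\le\epsilon+e^{800k}(4H+\sqrt T)\le6He^{800k}\qquad(|\zeta|\le1).
\end{equation}

Now let $\zeta\in[0,1]$ be real. The translated component restores the part that was removed from $\omega$, and
\[
\pi_\zeta=\frac12\,\omega+\frac{1-\gamma}2\,\delta_0+\frac\gamma2\,\kappa_{I_\zeta},\qquad I_\zeta=[\zeta-1,0]\cup[n,n+\zeta].
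\]
Let $X^\zeta\in\RR^d$ have independent coordinates that are uniform on $I_\zeta$ with probability $\gamma/2$ and are zero otherwise. We can pass from $X^\zeta$ to a copy of $Z^\zeta$ in $4n$ circular steps, conditionally on the component of each coordinate. Coordinates of the first component perform the walk, those of the second stay at zero, and those of the third take one step uniform on the disc of radius $1/2$. By \eqref{eq:step},
\begin{equation}\label{eq:real}
|G(\zeta)-\E\varphi(hX^\zeta)|\le(8n+2)\epsilon\le H/20\qquad(0\le\zeta\le1).
\end{equation}

\subsection{Bounding the number of experts}

We have $-1\le\max_jX_j^\zeta\le n+1$, and $\max_jX^0_j\le0$ almost surely. By \eqref{eq:phi} and \eqref{eq:real},
\[
|G|\le3H\ \text{ on }[0,1],\qquad\re G(0)\le H/20 .
\]
Let $\zeta_0=4/(\gamma d)$, and suppose first that $\zeta_0\le1/2$. Each coordinate of $X^{\zeta_0}$ is at least $n$ with probability $2/d$. Thus $\E\max_jX_j^{\zeta_0}\ge(1-e^{-2})n-e^{-2}\ge0.7n$, and
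\[
\re G(\zeta_0)\ge0.7H-H/4-H/20=0.4H .
\]

We finish with Markov's polynomial inequality, as in the degree bound for the OR function of \citet{nisan1994degree}. The inequality states that a real polynomial $p$ of degree at most $m$ satisfies $\max|p'|\le4m^2\max|p|$ on $[0,1/2]$. Take $m=\lceil1200k\rceil$, and let $p$ be the real part, on the real line, of the degree-$m$ Taylor polynomial of $G$ at zero. By \eqref{eq:growth} and Cauchy's estimates,
\[
|p-\re G|\le6He^{800k}2^{-m}\le H/20\quad\text{on }[0,1/2].
\]
Hence $|p|\le4H$ on this interval, and $p(\zeta_0)-p(0)\ge H/4$. Markov's inequality gives $\zeta_0\ge1/(64m^2)$. This also holds trivially if $\zeta_0>1/2$. Therefore
\[
d\le\frac{256\,m^2}\gamma\le Ck^2\,16^{4n}<k^2e^{C_1n}
\]
for large enough $C_1$, contrary to the hypothesis. \qed

\end{document}
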